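# Classes with Finite VC Dimension: Limits of Random Embeddings and Convex Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification tasks are often solved by mapping them into a Euclidean space where they become linear or convex. Finite Vapnik–Chervonenkis (VC) dimension is known not to guarantee an exact linear representation. We prove that it does not guarantee either of two weaker ones. The first is measured by the probabilistic dimension complexity of Kamath, Montasser, and Srebro, which allows random features and classification error $1/2-\gamma$. Among classes on $m$ points whose growth function is of polynomial order $s>1$, we show that its largest value is of order $1+\gamma^2m^{1-1/s}$, for all errors bounded away from zero. For VC dimension two, the order is $1+\gamma^2\sqrt m$. The second is a reduction to stochastic convex optimization with arbitrary convex losses, decoder, and precision. We extend Forster's spectral bound to all such reductions. Lines in a projective plane then require $\Omega(m^{1/4})$ variables, and one-hidden-layer networks with $n$ Boolean inputs and $n$ units require $\Omega(2^{n/2})$. As a consequence, one countable class of VC dimension two has no finite-dimensional representation of either kind that performs better than random guessing.

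## 1 Introduction

Many learning methods first *represent a task in a Euclidean space* and then *solve a linear or convex problem* there. Learnability of a class of classifiers, on the other hand, is characterized by the finiteness of its VC dimension [1], which makes no reference to geometry. It is natural to ask whether every learnable class has a Euclidean representation whose dimension depends only on its VC dimension.

For exact representations by half-spaces, Ben-David, Eiron, and Simon [2] showed that the answer is negative. The least dimension of such a representation is called the *sign rank*. Alon, Moran, and Yehudayoff [3] proved that $m$ classifiers on $m$ points with VC dimension $d\ge2$ have sign rank $O(m^{1-1/d})$. For $d=2$ they obtained the lower bound $\Omega(\sqrt m/\log m)$. However, learning does not require exact representations, and two relaxations have been proposed.

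Kamath, Montasser, and Srebro [4] allowed the feature map to be random and the linear classifier to make errors. They called the resulting quantity *probabilistic dimension complexity*. For the zero-one loss, they obtained a lower bound exponential in the VC dimension. Their results leave open whether this quantity is bounded by any function of the VC dimension. No argument based on a single distribution of inputs can show that it is not, because under a fixed distribution a VC class has a cover of bounded size, whose elements can serve as features.

Chornomaz, Moran, and Waknine [5] studied *reductions to stochastic convex optimization*. Each labeled example is replaced by a convex loss, and approximate minimizers are decoded into classifiers by an arbitrary rule. They bounded the number of variables from below by the VC dimension and, up to one, by the dual VC dimension. These bounds are again at most exponential in the VC dimension. Feldman, Guzmán, and Vempala [6] derived limitations of convex relaxations from statistical query complexity. Their bounds deteriorate when the optimization tolerance is small relative to the range of the losses.

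We show that VC dimension bounds neither of these two relaxed dimensions. For random embeddings, we determine the worst case up to constant factors, jointly in the size of the domain and in the advantage over guessing, for every real exponent $s>1$ of the growth function. The lower bound also removes the logarithmic gap of [3] for VC dimension two. For convex reductions, we prove a spectral lower bound that does not depend on the tolerance, on the range of the losses, or on the decoder. This bound cannot be deduced from bounds on sign rank, since some classes of unbounded sign rank reduce to convex problems in six variables.

Our proofs use several known ideas. Counting sign patterns of low-rank matrices goes back to [7]. It was applied to random subgraphs of sparse graphs in [2, 3] and to approximate embeddings in [4]. Concentration of the error with which a class of small VC dimension approximates a random classifier was derived from McDiarmid's inequality in [8]. We use such an argument on the edges of a graph, with chaining in place of a union bound. Our upper bound combines a decomposition from discrepancy theory [9, 10] with random projections [11]. For convex reductions, we study gradients at a common minimizer, as in work on calibrated surrogates [12], and put them in the isotropic position used by Forster [13]. The difficulty is that rescaling the gradients moves the minimizer. We resolve it by a fixed-point argument. Brouwer's theorem was used for a related purpose in the theory of regression depth [14].

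Section 2 contains the definitions. In Section 3 we construct random classes with polynomial growth, and in Section 4 we prove matching bounds for random embeddings. Convex reductions are treated in Section 5. Section 6 applies the results to classes of given VC dimension and to neural networks, and Section 7 discusses what remains open.

## 2 Preliminaries

Unless stated otherwise, $X$ is a set of $m\ge2$ points, $\mathcal B(X):=\{-1,1\}^X$, and $\mathcal H\subseteq\mathcal B(X)$ is nonempty. We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The simplex of probability distributions on $X$ is denoted by $\Delta(X)$. We set $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise.

The *growth function* $\Pi_{\mathcal H}(k)$ is the largest number of distinct restrictions of functions from $\mathcal H$ to a set of at most $k$ points. The *VC dimension* is the largest $k$ with $\Pi_{\mathcal H}(k)=2^k$. We say that $\mathcal H$ has *growth $(A,s)$* if
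$$\Pi_{\mathcal H}(k)\le Ak^s\qquad\text{for all }k\ge1 .$$
By Sauer's lemma [15], a class of VC dimension at most $d$ has growth $(d+1,d)$.

For $\varepsilon\in[0,1/2)$, the *probabilistic dimension complexity* $\mathrm{dc}_\varepsilon(\mathcal H)$ [4] is the least $r\ge1$ for which there is a random map $\phi:X\to\mathbb R^r$ such that
$$\mathrm E_\phi\ \inf_{w\in\mathbb R^r}P\{x:\ h(x)\,w\cdot\phi(x)\le0\}\le\varepsilon
\qquad\text{for all }h\in\mathcal H,\ P\in\Delta(X).\tag{1}$$
The weight vector may depend on $h$, $P$, and $\phi$. The value $\mathrm{dc}_0(\mathcal H)$ is the sign rank. Throughout,
$$\gamma:=1/2-\varepsilon$$
denotes the *advantage* over random guessing.

Let $Z:=X\times\{-1,1\}$ be the set of labeled examples $z=(x,y)$. A distribution $D\in\Delta(Z)$ is *realizable* if it is supported on the graph of some $h\in\mathcal H$. The realizable distributions form a finite union of simplices, and hence a compact set.

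Following [5], a *convex reduction of dimension $r$* consists of a nonempty convex set $W\subseteq\mathbb R^r$, convex functions $\ell_z:W\to[0,\infty)$ for $z\in Z$, a *tolerance* $\alpha>0$, and an arbitrary *decoder* $w\mapsto\psi_w\in[-1,1]^X$. Values inside $(-1,1)$ model randomized predictions. Put
$$L_D(w):=\mathrm E_{z\sim D}\,\ell_z(w),\qquad L^*(D):=\inf_{w\in W}L_D(w).$$
The reduction has *error* $\beta$ if for every realizable $D$ and every $w\in W$,
$$L_D(w)\le L^*(D)+\alpha\quad\Longrightarrow\quad \mathrm E_{(x,y)\sim D}\,\frac{1-y\,\psi_w(x)}2\le\beta .\tag{2}$$
An exact embedding $\phi$ gives a reduction of the same dimension with any error $\beta>0$. It suffices to take the hinge losses $\max\{0,1-y\,w\cdot\phi(x)\}$, the decoder $\operatorname{sgn}(w\cdot\phi(x))$, and $\alpha=\beta$.

## 3 Probabilistic construction of classes with polynomial growth

Let $G\subseteq I\times X$ be a bipartite graph with $|I|=n$ and with $N\ge1$ edges, and let $G_i:=\{x:(i,x)\in G\}$. A *signing* $\xi\in\{-1,1\}^G$ defines the class
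$$\mathcal H(G,\xi):=\{h_i:i\in I\},\qquad
h_i(x):=\begin{cases}\xi_{ix}&\text{if }x\in G_i,\\-1&\text{otherwise.}\end{cases}$$
The graph will control the growth function, and the signing will prevent approximation. We regard a random signing as one random classifier on the domain $G$. All embeddings of a given dimension, together with all choices of weight vectors, then form a single approximating class on $G$. We need three classical results.

**Theorem 1.**

(i) (Warren [16], in the form given in [17].) *If $k\ge v$, then $k$ real polynomials of degree at most $2$ in $v$ variables attain at most $(16ek/v)^v$ sign vectors in $\{-1,0,1\}^k$.*

(ii) (Dudley; see [18, Section 8.3].) *There is an absolute constant $C$ such that, if $\mathcal F\subseteq\{-1,1\}^N$ has VC dimension at most $V\ge1$ and $\xi$ is uniform on $\{-1,1\}^N$, then $\mathrm E\max_{f\in\mathcal F}\xi\cdot f\le C\sqrt{VN}$.*

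(iii) (McDiarmid [19].) *If $\Phi:\{-1,1\}^N\to\mathbb R$ changes by at most $2$ when one coordinate is changed, then for uniform $\xi$ and every $\lambda>0$, $\mathrm P[\Phi(\xi)>\mathrm E\Phi+\lambda]\le e^{-\lambda^2/(2N)}$.*

**Proposition 2.** *There is an absolute constant $C_0$ such that for every graph $G$, a uniformly random signing has the following property with probability at least $1-e^{-(n+m)}$. For all $r\ge1$ and all vectors $a_i,b_x\in\mathbb R^r$,*
$$\sum_{(i,x)\in G}\xi_{ix}\operatorname{sgn}(a_i\cdot b_x)\le C_0\sqrt{r(n+m)N}.\tag{3}$$

**Proof.** Fix $r$ and put $v=r(n+m)$. Let $\mathcal F_r\subseteq\{-1,1\}^G$ consist of all functions $(i,x)\mapsto\operatorname{sgn}(a_i\cdot b_x)$. Each edge corresponds to a quadratic polynomial in the $v$ coordinates of the vectors $a_i,b_x$. If $k\ge v$ edges are shattered, then Theorem 1(i) gives $2^{k/v}\le16ek/v$, and so $k<9v$. Thus $\mathcal F_r$ has VC dimension at most $9v$.

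Let $\Phi_r(\xi)=\max_{f\in\mathcal F_r}\xi\cdot f$. By Theorem 1(ii), $\mathrm E\Phi_r\le3C\sqrt{vN}$. By Theorem 1(iii), $\Phi_r$ exceeds $(3C+2)\sqrt{vN}$ with probability at most $e^{-2v}$. Finally, $\sum_{r\ge1}e^{-2r(n+m)}\le e^{-(n+m)}$. ∎

The right-hand side of (3) is small compared with $N$ when $r$ is small compared with the average degree of $G$. We therefore need graphs that are as dense as a prescribed growth function permits.

**Proposition 3.** *For every real $s>1$ there are $A_s,c_s>0$ such that for all sufficiently large $m$ there is a graph $G$ with $n\le m$ and $N\ge c_sm^{2-1/s}$ for which every class $\mathcal H(G,\xi)$ has growth $(A_s,s)$.*

**Proof.** Let $t=\lceil s\rceil$. For a set $U\subseteq X$ of $k$ points, call $i\in I$ *heavy* if $|G_i\cap U|\ge t$. If $i$ is not heavy, then $h_i$ is positive on fewer than $t$ points of $U$. Such indices give at most $\sum_{j<t}\binom kj\le tk^s$ restrictions. It suffices to ensure that every $U$ has $O(k^s)$ heavy indices.

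Suppose first that $s$ is an integer. Choose a prime $q\in[m^{1/s}/2,m^{1/s}]$, and identify $I$ and a subset of $X$ with the field $\mathbb F_{q^s}$. Join $i$ to $x$ when the norm of $i+x$ over $\mathbb F_q$ equals $1$. Every $i$ has $(q^s-1)/(q-1)\ge q^{s-1}$ neighbors, so $N\ge q^{2s-1}$. Kollár, Rónyai, and Szabó [20] proved that any $s$ distinct points have at most $s!$ common neighbors in this graph. Hence $U$ has at most $s!\binom ks\le k^s$ heavy indices.

Now suppose that $\delta:=t-s>0$. Let $n=m$, and include each edge independently with probability $p=m^{-1/s}$. With probability tending to one, $N\ge m^2p/2$. If $k\ge1/p$, there are at most $m\le k^s$ heavy indices. If $k<1/p$, their number is binomial with mean at most
$$m(kp)^t=k^s(kp)^\delta .$$
Put $B=\max\{e^2,6s/\delta\}$. By the Chernoff bound, this number is at least $Bk^s$ with probability at most
$$\bigl(e^{-1}(kp)^\delta\bigr)^{Bk^s}.$$
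For $k\le p^{-1/2}$, this is at most $m^{-\delta Bk/(2s)}\le m^{-3k}$. For $p^{-1/2}<k<1/p$, it is at most $\exp(-k\,m^{(s-1)/(2s)})$, which is also at most $m^{-3k}$ when $m$ is large. There are at most $m^k$ sets of size $k$, and $\sum_{k\ge1}m^{-2k}\to0$. So a suitable graph exists. ∎

## 4 Accuracy and dimension of random embeddings

We obtain a lower bound by testing each classifier under its own distribution of inputs.

**Theorem 4.** *If a signing $\xi$ of $G$ satisfies (3), then for every $\varepsilon\in[0,1/2)$,*
$$\mathrm{dc}_\varepsilon(\mathcal H(G,\xi))\ge\frac{4\gamma^2}{C_0^2}\cdot\frac N{n+m}.$$

**Proof.** For each $i$ with $G_i\ne\emptyset$, let $P_i$ be uniform on $G_i$. Fix $\phi:X\to\mathbb R^r$, and let $e_i(\phi)$ be the infimum in (1) for $h_i$ and $P_i$. Since $X$ is finite, it is attained at some $a_i\in\mathbb R^r$. Every edge with $\xi_{ix}\ne\operatorname{sgn}(a_i\cdot\phi(x))$ counts as an error. Thus, by (3),
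$$\sum_i\frac{|G_i|}N\,e_i(\phi)\ \ge\ \frac12-\frac1{2N}\sum_{(i,x)\in G}\xi_{ix}\operatorname{sgn}(a_i\cdot\phi(x))\ \ge\ \frac12-\frac{C_0}2\sqrt{\frac{r(n+m)}N}.$$
This holds for every $\phi$. If a random $\phi$ satisfies (1), then the left-hand side has expectation at most $1/2-\gamma$. Solving for $r$ gives the bound. ∎

For the upper bound we use Haussler's packing theorem [21], in its form for real exponents [9, Lemma 5.14]. It is stated there for the uniform distribution. The general case follows by approximating with rational weights and repeating points, which does not change the growth function.

**Theorem 5 (Packing bound).** *Let $\mathcal H$ have growth $(A,s)$ with $s>1$, and let $\nu\in\Delta(X)$ and $0<\delta\le1$. Any subset of $\mathcal H$ whose distinct elements satisfy $\nu\{g\ne h\}>\delta$ has at most $C_1\delta^{-s}$ elements, where $C_1$ depends only on $A$ and $s$.*

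**Proposition 6.** *Let $\mathcal H$ have growth $(A,s)$ with $s>1$. There are unit vectors $a_h,b_x$ in a Euclidean space such that*
$$a_h\cdot b_x=\kappa\,h(x)\qquad\text{for all }h\in\mathcal H,\ x\in X,$$
*where $0<\kappa\le1/2$, $\kappa^{-2}\le Cm^{1-1/s}$, and $C$ depends only on $A$ and $s$.*

**Proof.** Put $K=m^{1-1/s}$ and $J=\lceil s^{-1}\log_2m\rceil$. Fix $\mu\in\Delta(X)$, and let $\nu$ be the average of $\mu$ and the uniform distribution. Measure distances by $\nu\{g\ne h\}$.

For $0\le j\le J$, let $\mathcal N_j\subseteq\mathcal H$ be a maximal set with pairwise distances greater than $2^{-j}$. Then $\mathcal N_0$ consists of one function $h_0$, and $|\mathcal N_j|\le C_12^{js}$. For $j\ge1$ and $g\in\mathcal N_j$, choose $\pi_jg\in\mathcal N_{j-1}$ within distance $2^{1-j}$ of $g$, and set $d_{j,g}=g-\pi_jg$. For $h\in\mathcal H$, choose $h_J\in\mathcal N_J$ within distance $2^{-J}$ of $h$, and set $h_{j-1}=\pi_jh_j$. Then
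$$h=h_0+\sum_{j=1}^Jd_{j,h_j}+(h-h_J).$$

Let $\tau_j=2^{-(J-j)(s-1)/4}$. Define vectors with one initial coordinate, one coordinate for each pair $(j,g)$ with $j\geq1$ and $g\in\mathcal N_j$, and a final block in $\mathbb R^X$:
$$a_h=\Bigl(1,\ \bigl(\tau_j\mathbf 1[g=h_j]\bigr)_{j,g},\ \frac{h-h_J}{\sqrt K}\Bigr),\qquad
b_x=\Bigl(h_0(x),\ \Bigl(\frac{d_{j,g}(x)}{\tau_j}\Bigr)_{j,g},\ \sqrt K\,\mathbf 1_{\{x\}}\Bigr).$$
By construction, $a_h\cdot b_x=h(x)$.

The functions $h$ and $h_J$ differ on at most $2m2^{-J}\le2K$ points. Therefore $\|a_h\|^2\le9+\sum_j\tau_j^2\le C_2$. Since $\mu\le2\nu$, we also have $\mathrm E_\mu d_{j,g}^2\le16\cdot2^{-j}$. Using $2^{j(s-1)}=2^{J(s-1)}\tau_j^4$ and $2^{J(s-1)}\le2^{s-1}K$, we obtain
$$\mathrm E_{x\sim\mu}\|b_x\|^2\le1+16\,C_12^{J(s-1)}\sum_j\tau_j^2+K\le C_3K .\tag{4}$$
Here $C_2,C_3\ge1$ depend only on $A$ and $s$.

Next we remove the dependence on $\mu$. Let $\mathcal T\subset\mathbb R^X$ be the set of vectors $(\|b_x\|^2)_{x\in X}$ arising from all factorizations $h(x)=a_h\cdot b_x$ with $\max_h\|a_h\|^2\le C_2$. This set is convex, because two factorizations can be combined by a direct sum with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$.

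Suppose that $\mathcal T$ is disjoint from the open convex set $\{t:\max_xt_x<2C_3K\}$. The latter set is unbounded below in each coordinate, so a separating functional can be normalized to a distribution $\mu$. It satisfies $\mu\cdot t\ge2C_3K$ for all $t\in\mathcal T$, which contradicts (4). Hence some factorization has $\|b_x\|^2<2C_3K$ for all $x$.

Append one coordinate used only by the $a_h$ and one used only by the $b_x$, so that $\|a_h\|^2=4C_2$ and $\|b_x\|^2=2C_3K$. Normalizing gives the statement with $\kappa=(8C_2C_3K)^{-1/2}$. ∎

We can now determine the worst case for every polynomial order of growth.

**Theorem 7.** *Let $s>1$ be real.*

(i) *Every class $\mathcal H$ of growth $(A,s)$ on $m$ points satisfies*
$$\mathrm{dc}_\varepsilon(\mathcal H)\le1+C\gamma^2m^{1-1/s}\ln(1/\varepsilon)\quad\text{for }0<\varepsilon<\tfrac12,
\qquad \mathrm{dc}_0(\mathcal H)\le Cm^{1-1/s}\ln m,$$
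*where $C$ depends only on $A$ and $s$.*

(ii) *For all sufficiently large $m$, there is a class $\mathcal H$ of at most $m$ functions on $m$ points, with growth $(A_s,s)$, such that*
$$\mathrm{dc}_\varepsilon(\mathcal H)\ge c\,\gamma^2m^{1-1/s}\quad\text{for all }0\le\varepsilon<\tfrac12,$$
*where $c>0$ depends only on $s$.*

**Proof.** Part (ii) follows from Propositions 2 and 3 and Theorem 4.

For (i), take the vectors of Proposition 6 and a matrix $\Gamma$ with $r$ rows and independent standard normal entries. Put $\phi(x)=\Gamma b_x$, and use the weight vector $w=\Gamma a_h$ for $h$. Write $h(x)b_x=\kappa a_h+\sqrt{1-\kappa^2}\,b'$, where $b'$ is a unit vector orthogonal to $a_h$. Then $w$ and $\Gamma b'$ are independent standard normal vectors, and
$$h(x)\,w\cdot\phi(x)=\kappa\|w\|^2+\sqrt{1-\kappa^2}\;w\cdot\Gamma b' .$$
Let $Q$ be the upper tail function of the standard normal law. For each $h$ and $x$, the last expression is nonpositive with probability at most $p_r:=\mathrm E\,Q(\kappa\|w\|)$. Averaging over $x\sim P$ shows that (1) holds whenever $p_r\le\varepsilon$.

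From $Q(t)\le e^{-t^2/2}$ we get
$$p_r\le(1+\kappa^2)^{-r/2}\le e^{-\kappa^2r/4}.\tag{5}$$
So $r=\lceil4\kappa^{-2}\ln(1/\varepsilon)\rceil$ suffices. This proves the first bound when $\gamma>1/100$.

For $\gamma\le1/100$, let $r=\lceil(100\gamma/\kappa)^2\rceil$, so that $\kappa^2r\le2$. The Paley–Zygmund inequality gives $\mathrm P[\|w\|^2\ge r/2]\ge1/12$. Moreover, $Q(t)\le1/2$ for $t\ge0$, and $Q(t)\le1/2-t/5$ for $0\le t\le1$. Thus
$$p_r\le\frac12-\frac{\kappa\sqrt{r/2}}{60}\le\frac12-\frac{\kappa\sqrt r}{100}\le\varepsilon .$$
Since $\ln(1/\varepsilon)\ge\ln2$, the first bound holds in this case too.

Finally, there are at most $Am^{s+1}$ pairs $(h,x)$. If $r>4\kappa^{-2}\ln(Am^{s+1})$, then by (5) some $\Gamma$ gives the correct strict sign for all of them. ∎

When $\varepsilon$ is bounded away from zero, the two parts of Theorem 7 match, and the largest dimension is of order $1+\gamma^2m^{1-1/s}$. In particular, for the classes in (ii), embeddings of a fixed dimension achieve an advantage of only $O(m^{-1/2+1/(2s)})$. Part (i) places no restriction on the number of functions in the class.

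## 5 Dimension of convex reductions

We first show that the lower bounds of the previous section do not carry over to convex reductions.

**Proposition 8.** *For infinitely many $m$, there is a class on $m$ points that has a convex reduction of dimension $6$ for every error $\beta>0$, although $\mathrm{dc}_\varepsilon\ge c\gamma^2m^{1/3}$ for all $\varepsilon\in[0,1/2)$. Here $c>0$ is an absolute constant.*

**Proof.** Let $X=\{1,\dots,t\}\times\{1,\dots,2t^2\}\subset\mathbb R^2$. Let $I$ consist of the lines $x_2=ax_1+b$ with integers $1\le a\le t$ and $1\le b\le t^2$, and let $G$ be the incidence graph. Then $m=2t^3$, $n=t^3$, and $N=t^4$. For a signing satisfying (3), Theorem 4 gives the lower bound.

Let $W$ be the six-dimensional space of symmetric $3\times3$ matrices. Write $\hat x=(1,x_1,x_2)^{\top}$, and put $M_{(x,1)}=\hat x\hat x^\top$ and $M_{(x,-1)}=0$. With $\ell_z(w)=\|w-M_z\|_F^2$ and $M_D=\mathrm E_DM_z$, we have
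$$L_D(w)-L^*(D)=\|w-M_D\|_F^2 .$$
The range of $M_D$ determines the affine hull of the positive examples in the support of $D$. For realizable $D$, this hull is empty, a point, or a line $i\in I$. Accordingly, take the constant $-1$, the function positive only at that point, or $h_i$. This classifier has zero error on all realizable distributions with the same matrix $M_D$.

For $g\in\mathcal B(X)$, let $S_g$ be the set of matrices $M_D$ of those realizable $D$ on which $g$ has error at least $\beta$. These sets are compact, and we have just shown that their intersection is empty. If some $S_g$ is empty, the constant decoder $g$ works. Otherwise, the function $w\mapsto\max_g\operatorname{dist}(w,S_g)$ is continuous, positive, and tends to infinity with $\|w\|_F$. It is therefore at least $2\sqrt\alpha$ for some $\alpha>0$. Let $\psi_w$ be a maximizing $g$. If $L_D(w)\le L^*(D)+\alpha$, then $M_D\notin S_{\psi_w}$, which proves (2). ∎

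A different argument is thus needed. The next proposition replaces an arbitrary reduction with a continuous family of vector configurations.

**Proposition 9.** *Suppose that $\mathcal H$ has a convex reduction of dimension $r$ with error $\beta<1/2$. Then there are continuous maps $g_z:\Delta(X)\to\mathbb R^{r+1}$, $z\in Z$, such that for every $\mu\in\Delta(X)$,*

(i) $\sum_{x}\mu(x)\bigl(g_{(x,1)}(\mu)+g_{(x,-1)}(\mu)\bigr)=0$;

(ii) $\mathrm E_{z\sim D}\,g_z(\mu)\ne0$ *for every realizable $D$.*

**Proof.** We first pass to a compact set of parameters. The losses are nonnegative, so $D'\ge(1-\eta)D$ coordinatewise implies $L^*(D')\ge(1-\eta)L^*(D)$. Hence $L^*$ is lower semicontinuous on $\Delta(Z)$. The sets
$$\{D:\ L_D(w)<L^*(D)+\alpha/4\},\qquad w\in W,$$
thus form an open cover of $\Delta(Z)$. Let $w_1,\dots,w_T$ define a finite subcover. Let $K\subseteq W$ be their convex hull, and let $\pi$ be the nearest-point projection onto $K$.

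Next we smooth the losses. For $w\in K$, let $\hat\ell_z(w)$ be the minimum of $\sum_j\lambda_j\ell_z(w_j)$ over all convex combinations with $\sum_j\lambda_jw_j=w$. By convexity, $\hat\ell_z\ge\ell_z$ on $K$, with equality at each $w_j$. The epigraph of $\hat\ell_z$ is a polyhedron, so on $K$ this function is a maximum of finitely many affine functions. Extend it to $\mathbb R^r$ by the same maximum, and let $\Lambda$ be a common Lipschitz constant of these extensions. The convex functions $f_z=\hat\ell_z+\Lambda\operatorname{dist}(\cdot,K)$ satisfy
$$f_z(w)\ge\ell_z(\pi w),\qquad f_z(w_j)=\ell_z(w_j).$$

For a standard normal vector $\omega$ and $\eta>0$, put
$$F_z(w)=\mathrm E f_z(w+\eta\omega)+\eta\|w\|^2 .$$
These functions are smooth and strongly convex, and $F_z\ge f_z$ by Jensen's inequality. Choose $\eta$ so small that $F_z(w_j)\le\ell_z(w_j)+\alpha/4$ for all $z$ and $j$. For every $D\in\Delta(Z)$, the function $F_D=\mathrm E_DF_z$ has a unique minimizer $w(D)$, and
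$$F_D(w(D))\le L^*(D)+\alpha/2 .$$
Strong convexity gives $\|w(D')-w(D)\|\le\|\nabla F_{D'}(w(D))\|/(2\eta)$. So $w(\cdot)$ is continuous, and its image $\Omega$ is compact.

We now smooth the decoder. Choose $\tau>0$ such that $|F_z(v)-F_z(w)|\le\alpha/2$ whenever $z\in Z$, $w\in\Omega$, and $\|v-w\|\le\tau$. If $D$ is realizable and $\|v-w(D)\|\le\tau$, then $L_D(\pi v)\le F_D(v)\le L^*(D)+\alpha$. By (2),
$$\mathrm E_D\,y\,\psi_{\pi v}(x)\ge1-2\beta .$$
Cover $\Omega$ by finitely many open balls of radius $\tau$ with centers $v_j$. For $w\in\Omega$, let $\Psi_w$ be the average of the functions $\psi_{\pi v_j}$ with weights proportional to $\max\{0,\tau-\|w-v_j\|\}$. Then $\Psi_w$ is continuous in $w$, and
$$\mathrm E_D\,y\,\Psi_{w(D)}(x)\ge1-2\beta>0\qquad\text{for every realizable }D.\tag{6}$$

For $\mu\in\Delta(X)$, let $w_\mu$ be the minimizer for the distribution that gives mass $\mu(x)/2$ to each of $(x,1)$ and $(x,-1)$. Define
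$$g_{(x,y)}(\mu)=\bigl(\nabla F_{(x,y)}(w_\mu),\ y\,\Psi_{w_\mu}(x)\bigr).$$
In (i), the first $r$ coordinates vanish because $w_\mu$ is a minimizer, and the last coordinates cancel in pairs. For (ii), suppose that the first $r$ coordinates of $\mathrm E_Dg_z(\mu)$ vanish. Then $w(D)=w_\mu$, and the last coordinate is positive by (6). ∎

The lower bound is expressed through realizable distributions whose average carries no information about the labels.

**Theorem 10.** *Let $(D_i)_{i\in I}$ be a finite family of realizable distributions whose average $\bar D$ satisfies $\bar D(x,1)=\bar D(x,-1)$ for all $x$. Suppose that for some $\rho>0$ and every $f:Z\to\mathbb R$,*
$$\frac1{|I|}\sum_{i\in I}\bigl(\mathrm E_{D_i}f-\mathrm E_{\bar D}f\bigr)^2\le\rho^2\,\mathrm E_{\bar D}f^2 .\tag{7}$$
*Then every convex reduction of $\mathcal H$ with error less than $1/2$ has dimension*
$$r\ge\frac1{4\rho}-1 .$$

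**Proof.** Put $R=r+1$ and take the maps of Proposition 9. By (ii) and compactness, there is $\sigma>0$ such that
$$\|\mathrm E_Dg_z(\mu)\|\ge2\sigma\sqrt R\qquad\text{for all }\mu\text{ and all realizable }D.\tag{8}$$

Let $\nu$ be the marginal of $\bar D$ on $X$, and let $X_0$ be its support. For $\mu\in\Delta(X_0)$, define the positive definite matrices
$$C_x(\mu)=\frac12\sum_{y=\pm1}g_{(x,y)}(\mu)\,g_{(x,y)}(\mu)^\top+\sigma^2\,\mathrm{Id},\qquad
\Sigma(\mu)=\sum_{x\in X_0}\frac{\mu(x)^2}{\nu(x)}\,C_x(\mu).$$
Consider the map that sends $\mu$ to the distribution proportional to
$$\nu(x)\,\bigl[\operatorname{tr}\bigl(\Sigma(\mu)^{-1}C_x(\mu)\bigr)\bigr]^{-1/2}.$$
It is a continuous map of $\Delta(X_0)$ into itself, so by Brouwer's theorem it has a fixed point $\mu$. We fix this $\mu$, omit it from the notation, and put $t_x=\mu(x)/\nu(x)>0$. The quantity $t_x^2\operatorname{tr}(\Sigma^{-1}C_x)$ does not depend on $x$, and its mean under $\nu$ is $\operatorname{tr}(\Sigma^{-1}\Sigma)$. Hence
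$$t_x^2\operatorname{tr}(\Sigma^{-1}C_x)=R\qquad\text{for all }x\in X_0 .\tag{9}$$

Let $\zeta\in\mathbb R^R$ be independent of $z=(x,y)$ and have independent uniform $\pm1$ coordinates in an orthonormal eigenbasis of $\Sigma$. Set
$$u=t_x\,\Sigma^{-1/2}(g_z+\sigma\zeta).$$
Write $\bar{\mathrm E}$ and $\mathrm E_i$ for the expectations over $\zeta$ and over $z\sim\bar D$ or $z\sim D_i$, respectively. We have $\bar D(x,y)=\nu(x)/2$. Proposition 9(i) and the definition of $\Sigma$ therefore give
$$\bar{\mathrm E}\,u=0,\qquad\bar{\mathrm E}\,uu^\top=\mathrm{Id}.$$
To bound $\|u\|$, put $a=t_x\|\Sigma^{-1/2}g_z\|$ and $b=t_x\sigma\|\Sigma^{-1/2}\zeta\|=t_x\sigma\sqrt{\operatorname{tr}\Sigma^{-1}}$. By (9), $a^2/2+b^2\le R$. By the Cauchy–Schwarz inequality,
$$\|u\|^2\le(a+b)^2\le3\,(a^2/2+b^2)\le3R .$$

Fix $i$. Every distribution on the support of $D_i$ is realizable. By (8), the convex hull of the corresponding vectors $g_z$ has distance at least $2\sigma\sqrt R$ from the origin. So there is a unit vector $\theta$ with $\theta\cdot g_z\ge2\sigma\sqrt R$ on this support. Since $\|\zeta\|=\sqrt R$, we get $\theta\cdot(g_z+\sigma\zeta)>0$. Let $\theta_i$ be the unit vector in the direction of $\Sigma^{1/2}\theta$. Under $D_i$ we then have $0\le\theta_i\cdot u\le\sqrt{3R}$, and consequently
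$$1-\|\mathrm E_iuu^\top-\mathrm{Id}\|_F\ \le\ \mathrm E_i(\theta_i\cdot u)^2\ \le\ \sqrt{3R}\;\mathrm E_i(\theta_i\cdot u)\ \le\ \sqrt{3R}\,\|\mathrm E_iu\| .\tag{10}$$

Apply (7) to each entry of $\mathrm E_\zeta u$ and of $\mathrm E_\zeta uu^\top$, viewed as functions of $z$. Summing over the entries and using Jensen's inequality, we obtain
$$\frac1{|I|}\sum_i\|\mathrm E_iu\|^2\le\rho^2\,\bar{\mathrm E}\|u\|^2=\rho^2R,\qquad
\frac1{|I|}\sum_i\|\mathrm E_iuu^\top-\mathrm{Id}\|_F^2\le\rho^2\,\bar{\mathrm E}\|u\|^4\le3\rho^2R^2 .$$
Averaging (10) over $i$ now gives $1\le2\sqrt3\,\rho R\le4\rho R$. ∎

As a special case, let $\mathcal H$ be closed under negation, and let $M=(h(x))_{h,x}$ be its sign matrix. Take $D_h$ uniform on the graph of $h$. Then $\bar D$ is uniform on $Z$, and
$$\mathrm E_{D_h}f-\mathrm E_{\bar D}f=\frac{(Mf')_h}{m},\qquad\text{where }f'=\frac{f(\cdot,1)-f(\cdot,-1)}2 .$$
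Since $\|f'\|^2\le m\,\mathrm E_{\bar D}f^2$, condition (7) holds with $\rho=\|M\|/\sqrt{m|\mathcal H|}$. Thus
$$r+1\ge\frac{\sqrt{m\,|\mathcal H|}}{4\,\|M\|}.\tag{11}$$
Up to the constants, this is Forster's bound on the sign rank [13], now valid for every convex reduction.

## 6 Classes and networks with finite VC dimension

Classes of VC dimension one have sign rank at most three [3]. Already at VC dimension two, even approximate embeddings need a dimension polynomial in the size of the domain.

**Theorem 11.** *Let $\mathrm{dc}_\varepsilon(m,d)$ be the largest value of $\mathrm{dc}_\varepsilon(\mathcal H)$ over classes of VC dimension at most $d$ on $m$ points. Fix $\varepsilon_0>0$. For all sufficiently large $m$ and all $\varepsilon\in[\varepsilon_0,1/2)$, the following hold with positive constants depending only on $d$ and $\varepsilon_0$.*

(i) $c\,(1+\gamma^2\sqrt m)\le\mathrm{dc}_\varepsilon(m,2)\le C\,(1+\gamma^2\sqrt m)$.

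(ii) *For $d\ge5$,* $\ c\,\gamma^2m^{1-1/(d-2-6/d)}\le\mathrm{dc}_\varepsilon(m,d)\le C\,(1+\gamma^2m^{1-1/d})$.

*The lower bounds hold for all $\varepsilon\in[0,1/2)$ and are attained by classes of at most $m$ functions.*

**Proof.** The upper bounds follow from Sauer's lemma and Theorem 7(i). For the lower bounds, by Proposition 2 and Theorem 4, it suffices to find dense graphs all of whose signings have the required VC dimension.

(i) Choose a prime $q\in[\sqrt m/4,\sqrt m/2]$. Let $G$ be the line–point incidence graph of the projective plane of order $q$, with isolated points added. Then $n\le m$ and $N\ge q^3\ge m^{3/2}/64$. If three points were shattered, one function would be positive on all three and another on exactly two of them. Two distinct lines would then share two points, which is impossible.

(ii) Let $F$ be the incidence graph between a set of $d+1$ points and its subsets of size at least $d-2$. Let $S\ge\binom{d+1}3$ be the number of these subsets. Then $F$ has $a=S+d+1$ vertices and $b\ge(d-2)S+1$ edges. If $\mathcal H(G,\xi)$ shatters $d+1$ points, then $G$ contains a copy of $F$ with the points in $X$ and the subsets in $I$.

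Take $n=m$ and independent edges of probability $p=\frac12m^{-(a-2)/(b-1)}$. The expected number of such copies is at most $m^ap^b\le m^2p/2$. After deleting one edge from each copy, some outcome has no copies and at least $m^2p/2$ edges. It remains to note that
$$\frac{b-1}{a-2}\ge\frac{(d-2)S}{S+d-1}\ge d-2-\frac{(d-2)(d-1)}S\ge d-2-\frac6d .\qquad∎$$

For $\varepsilon=0$, part (i) and the upper bound of [3] show that the largest sign rank of an $m\times m$ matrix of VC dimension two is $\Theta(\sqrt m)$. The deletion argument in (ii) is the one used for sign rank in [2, 3], applied to a larger forbidden graph than in [3]. For large $d$, the exponent obtained in [3] is $1-1/(d-3+O(1/d))$, so (ii) improves it even for exact embeddings.

For convex reductions, the hard classes are explicit.

**Theorem 12.** *Consider convex reductions with error less than $1/2$.*

(i) *Let $X$ be the projective space of dimension $d\ge2$ over $\mathbb F_q$, and let $\mathcal H$ consist of the functions that are positive exactly on a hyperplane. Then $\mathcal H$ has VC dimension at most $d$, and every reduction satisfies*
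$$r+1\ge\tfrac14\,q^{(d-1)/2}\ge\tfrac14\,(m/2)^{1/2-1/(2d)} .$$

(ii) *Let $\mathcal H$ be the class of classifiers on $\{-1,1\}^n$ computed by networks with one hidden layer of $n$ Heaviside or $n$ ReLU units and a thresholded affine output. Then every reduction satisfies $r+1\ge\frac14\,2^{n/2}$.*

**Proof.** (i) A shattered set lies in a hyperplane. It is also linearly independent, because each of its points lies outside some hyperplane containing the others. So it has at most $d$ points.

There are $m=(q^{d+1}-1)/(q-1)\le2q^d$ points and equally many hyperplanes. Each hyperplane contains $k=(q^d-1)/(q-1)\ge q^{d-1}$ points and misses $m-k=q^d$ points. Each point lies on $k$ hyperplanes, and each pair of points lies on $k-q^{d-1}$ of them. Hence the hyperplane–point incidence matrix $B$ satisfies $\|Bv\|^2=q^{d-1}\|v\|^2$ for every $v$ with zero sum.

Let $D_i$ spread mass $1/2$ uniformly over the positive examples of hyperplane $i$, and mass $1/2$ uniformly over its negative examples. Then $\bar D$ is uniform on $Z$. Given $f:Z\to\mathbb R$, let $f_\pm$ be the function $f(\cdot,\pm1)$ minus its mean over $X$. We have
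$$\mathrm E_{D_i}f-\mathrm E_{\bar D}f=\frac{(Bf_+)_i}{2k}-\frac{(Bf_-)_i}{2(m-k)} .$$
The average over $i$ of the square of this expression is at most
$$\frac{\|Bf_+\|^2+\|Bf_-\|^2}{2m\,q^{2(d-1)}}=q^{1-d}\,\frac{\|f_+\|^2+\|f_-\|^2}{2m}\le q^{1-d}\,\mathrm E_{\bar D}f^2 .$$
So Theorem 10 applies with $\rho=q^{-(d-1)/2}$.

(ii) A parity $\pm\prod_{j\in S}x_j$ is a function of $\sum_{j\in S}x_j$, which takes at most $n+1$ values. By piecewise constant or piecewise linear interpolation, it is computed with at most $n$ hidden units. A reduction of $\mathcal H$ is thus also a reduction of the class of $2m$ signed parities, where $m=2^n$. Their sign matrix satisfies $M^\top M=2m\,\mathrm{Id}$, and (11) gives the bound. ∎

The classes in (i) were known to have sign rank at least of this order [3]. Lines over finite fields were also known to be hard for distribution-independent statistical query learning [22]. The dual VC dimension of these classes is at most $d$, so the bound of [5] does not grow with $q$.

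Combining the two constructions gives a single class for which both relaxations fail.

**Theorem 13.** *There is a class of VC dimension two on a countable domain that has $\mathrm{dc}_\varepsilon=\infty$ for every $\varepsilon<1/2$ and has no finite-dimensional convex reduction with error less than $1/2$.*

**Proof.** For each prime $q$, take two copies of the incidence graph of the projective plane of order $q$. Give the first a signing satisfying (3), and give the second the constant signing $1$. Let $(G,\xi)$ be the disjoint union of all these signed graphs. Two indices still share at most one point, so $\mathcal H(G,\xi)$ shatters no triple. It shatters every pair of points in a constantly signed component.

An embedding or reduction of this class restricts to one for each component, with the same dimension and error. By Theorem 4 and Theorem 12(i), respectively, the dimension required by the components tends to infinity with $q$. ∎

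## 7 Discussion

Finite VC dimension does not ensure that a task can be made linear or convex in bounded dimension, even when only a small advantage over guessing is required. The class in Theorem 13 is statistically very simple, since any two distinct positive examples determine the target. Nevertheless, it has neither kind of finite-dimensional representation.

What polynomial growth does provide is a polynomial saving over the trivial dimension $m$. Theorem 7 shows that at any fixed error in $(0,1/2)$, the worst-case saving is of order exactly $m^{1/s}$. Both of our lower bounds use input distributions that depend on the target. This cannot be avoided, since by Theorem 5 a fixed distribution allows error $\varepsilon$ with $O(\varepsilon^{-s})$ features.

Some quantitative questions are not settled here. Our bounds for random embeddings match for every growth exponent $s>1$ and for VC dimension two, but not for a prescribed VC dimension $d\ge3$. A logarithmic gap remains in Theorem 7 as $\varepsilon\to0$. For convex reductions, the worst-case dimension at VC dimension $d$ lies between the orders $m^{1/2-1/(2d)}$ and $m^{1-1/d}\ln m$. Theorem 10 concerns losses that are finite and fixed in advance. It does not cover reductions in which the losses are chosen at random or take infinite values.

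## References

[1] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16 (1971).

[2] S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.* 3 (2002).

[3] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. *COLT* (2016).

[4] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT* (2020).

[5] B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. *STOC* (2025).

[6] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA* (2017).

[7] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS* (1985).

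[8] V. Kůrková, M. Sanguineti. Networks with finite VC dimension: pro and contra. arXiv:2502.02679 (2025).

[9] J. Matoušek. *Geometric Discrepancy.* Springer (1999).

[10] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC* (2012).

[11] R. I. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Mach. Learn.* 63 (2006).

[12] H. G. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.* 17 (2016).

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65 (2002).

[14] N. Amenta, M. Bern, D. Eppstein, S.-H. Teng. Regression depth and center points. *Discrete Comput. Geom.* 23 (2000).

[15] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972).

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968).

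[17] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18 (1995).

[18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press (2018).

[19] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press (1989).

[20] J. Kollár, L. Rónyai, T. Szabó. Norm-graphs and bipartite Turán numbers. *Combinatorica* 16 (1996).

[21] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69 (1995).

[22] V. Feldman. A general characterization of the statistical query complexity. *COLT* (2017).
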